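# Max-Affine Regression under Gaussian Design in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a maximum of $k$ affine functions to noisy data is a basic problem in shape-constrained regression and in the theory of neural networks. Even for Gaussian covariates, the known algorithms with global guarantees take time exponential in $k$ or in a power of the inverse error $1/\varepsilon$. We show that neither dependence is necessary. In dimension $d$, our algorithm runs in time $d^{O(1)}\exp(\mathrm{polylog}(k/\varepsilon))$ and returns a maximum of at most $k$ affine functions with error at most $\varepsilon$. It also recovers every piece that is active with probability at least $\varepsilon$. The pieces need not be separated or linearly independent, and the noise only needs a second moment.

## 1 Introduction

Max-affine regression is the task of estimating a convex piecewise affine function from random evaluations. It is the standard parametric form of convex regression (Magnani and Boyd, 2009). It includes real phase retrieval, maxout units (Goodfellow et al., 2013) and all ReLU networks that compute convex functions. We observe independent copies of a pair $(X,Y)$ with

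$$
X\sim N(0,I_d),\qquad \mathbb E[Y\mid X]=f(X),\qquad f=\max_{1\le i\le k}\ell_i,\qquad \ell_i(x)=\langle w_i,x\rangle+b_i. \tag{1}
$$

After rescaling the response, we may assume that $|w_i|\le1$ for all $i$ and that $\mathbb EY^2\le1$. The law of the noise is unknown and may depend on $X$. Errors are measured in the Gaussian $L^2$ norm $\|\cdot\|$. For an affine function, $\|\ell_i\|^2=|w_i|^2+b_i^2$.

The difficulty of the problem is computational. Ghosh et al. (2022) reduce the dimension to $k$ by a spectral method, run a random search in the reduced space, and finish with alternating minimization. The search takes time exponential in $k$. Guarantees for gradient methods likewise require a good starting point (Kim and Lee, 2024). Polynomial regression needs no search, but its degree is a power of $1/\varepsilon$. Since some piece is active with probability at most $1/k$, recovering all pieces calls for $\varepsilon\le1/\mathrm{poly}(k)$. To our knowledge, it has been open whether time $\exp(k^{o(1)})$ is possible in this regime.

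We answer this question by combining two ideas. The first is to keep the degree bounded. Hermite coefficients of polylogarithmic degree determine, to very high accuracy, the Gaussian smoothing of $f$ at an inverse polylogarithmic scale. This reveals the pieces whose regions are wide at that scale. The second is to use directions that have already been found to change coordinates, in place of raising the degree. If a piece is not revealed, then a difference of two smoothed gradients is a direction in which its region is thin. Squeezing the design in this direction triples the probability of the region, and this can happen only logarithmically often.

**Theorem 1.1.** *There is an algorithm that, given $k$, $\varepsilon\in(0,1/2]$ and samples from model (1), returns a maximum $\hat f$ of at most $k$ affine functions such that $\|\hat f-f\|\le\varepsilon$ with probability at least $0.9$. The number of samples and of real arithmetic operations is*

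$$
d^{O(1)}\exp\!\big(O(\log^{11}(k/\varepsilon))\big).
$$

The implied constants are absolute. In particular, the running time is polynomial in $d$ as long as $k/\varepsilon\le\exp((\log d)^{1/11})$.

**Example 1.2.** Let $u,v$ be unknown orthonormal vectors, let $\tau=10^{-j}$, and consider

$$
f(x)=\max\{\langle u,x\rangle,\ -\langle u,x\rangle,\ \tau(1+\langle v,x\rangle)\}.
$$

The third region has width of order $\tau$. Smoothing at this scale would require Hermite degree of order $\tau^{-2}$. However, the first two regions are wide, and the difference of their slopes gives $u$. Contracting the direction $u$ by a factor of ten, $j$ times, turns $f$ into

$$
\tau\max\{\langle u,z\rangle,\ -\langle u,z\rangle,\ 1+\langle v,z\rangle\}.
$$

Now all three regions are wide. The new design can be simulated from the old one with importance weights of size at most $1/\tau$.

Section 2 fixes notation and reduces the dimension. Section 3 introduces the coordinate changes and estimates the smoothed function. Section 4 contains the main geometric results, and Section 5 presents the algorithm. Section 6 compares it with earlier methods. All proofs are in the Appendix.

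## 2 Max-Affine Functions in Gaussian Space

Let $\gamma$ be the standard Gaussian measure and let $Z\sim\gamma$. We call the functions $\ell_i$ the *pieces* of $f$. The *region* of $\ell_i$ is the polyhedron $R_i=\{x:f(x)=\ell_i(x)\}$. For a set $R$ of positive measure, $\mathbb E_R$ denotes expectation under $\gamma$ conditioned on $R$, and $\mathbb E_RZ$ is the *centroid* of $R$.

We use the following standard facts. For every Lipschitz function $\psi$,

$$
\operatorname{Var}\psi(Z)\le\mathbb E|\nabla\psi(Z)|^2,\qquad \mathbb E|\psi(Z)-\mathbb E\psi(Z)|\le2\,\mathbb E|\nabla\psi(Z)|. \tag{2}
$$

These are the Gaussian Poincaré inequality and its $L^1$ version (Pisier, 1986). Let $H_\beta$ be the orthonormal Hermite polynomials, and let $\psi=\sum_\beta\psi_\beta H_\beta$ be in $L^2(\gamma)$. For $0<\rho<1$, we have (O'Donnell, 2014, Chapter 11)

$$
\mathbb E\,\psi\big(\rho z+\sqrt{1-\rho^2}\,Z\big)=\sum_\beta\rho^{|\beta|}\psi_\beta H_\beta(z),\qquad \mathbb EH_\beta(Z)^4\le9^{|\beta|}. \tag{3}
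$$

The curvature of a convex function cannot cancel under averaging. The next lemma makes this quantitative.

**Lemma 2.1.** *Let $\psi$ be convex and Lipschitz, and let $M=\mathbb E[\psi(Z)(ZZ^\top-I)]$. Then $M$ is positive semidefinite and $\operatorname{tr}M=\mathbb E\langle Z,\nabla\psi(Z)\rangle$. For every unit vector $u$,*

$$
\mathbb E|\partial_u\psi(Z)-\mathbb E\partial_u\psi(Z)|\le2\sqrt{u^\top Mu\cdot\operatorname{tr}M}.
$$

As a first application, we analyze a spectral step of the kind used by Ghosh et al. (2022) and Diakonikolas et al. (2020). No spectral gap is needed.

**Lemma 2.2.** *Let $\xi\in(0,1)$. With $(d/\xi)^{O(1)}$ samples from model (1) and as many operations, one can find a subspace $W$ of dimension at most $k+1$ such that the following holds with probability at least $0.95$. There is a maximum $f_0$ of $k$ affine functions on $W$, with slopes of norm at most one, for which*

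$$
\big\|\mathbb E[Y\mid P_WX=\cdot\,]-f_0\big\|\le\xi\qquad\text{and}\qquad\|f-f_0\circ P_W\|\le2\xi .
$$

It therefore suffices to treat a slightly misspecified model in a small dimension $n$. Let $L$ be an integer larger than a suitable absolute constant, and put

$$
\lambda=\frac1{100L},\quad t=\frac{10^{-8}}{L^3},\quad\delta=\frac t{100\sqrt L},\quad\rho=\sqrt{1-\delta^2},\quad\eta=e^{-5L},\quad m=\Big\lceil\frac{100L^3}{\delta^2}\Big\rceil .
$$

Here $\delta$ is the smoothing scale and $m=O(L^{10})$ is the degree bound. The following assumption is in force from now through Theorem 5.1.

**Assumption 2.3.** The function $f$ is a maximum of $k$ affine functions on $\mathbb R^n$ with slopes of norm at most one, and $n,k\le e^{L/100}$. The samples satisfy $X\sim\gamma$, $\mathbb EY^2\le1$ and $\|\mathbb E[Y\mid X=\cdot\,]-f\|\le e^{-2Lm}$.

## 3 Frames and Degree-Bounded Smoothing

### 3.1 Frames

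We change coordinates one direction at a time.

**Definition 3.1.** For a unit vector $u$ and a number $\mu\in\frac1{20}\mathbb Z\cap[-2\sqrt L,2\sqrt L]$, the *squeeze* $S_{u,\mu}$ is the map

$$
S_{u,\mu}(z)=z-\tfrac9{10}\langle u,z\rangle u+\mu u .
$$

A *frame* is a composition of at most $L$ squeezes. A unit vector $u$ is *thin* for a set $R$ with centroid $c$ if $\mathbb E_R|\langle u,Z-c\rangle|\le1/40$.

**Lemma 3.2.**

1. *If $T$ is a frame, then the law of $T(Z)$ has density at most $e^{5L^2}$ with respect to $\gamma$. Moreover, $T$ is $1$-Lipschitz, $T^{-1}$ is $10^L$-Lipschitz, and $|T(0)|\le2L^{3/2}$.*
2. *If $\gamma(R)\ge e^{-L}$ and $u$ is thin for $R$, then $\gamma(S_{u,\mu}^{-1}R)\ge3\gamma(R)$ for some admissible $\mu$.*

The use of the measure of a convex set as a potential under rank-one rescalings is familiar from the rescaled perceptron of Dunagan and Vempala (2008). In our setting, membership in the convex set is not observed. The main task is to find thin directions without it.

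### 3.2 Smoothing

For a frame $T$, define the smooth convex function

$$
g_T(p)=\mathbb E f\big(T(p+\delta Z)\big).
$$

We evaluate it at random points drawn from $\nu=N(0,\rho^2I_n)$. We say that a function $\hat g$ is *accurate at $p$* if $|p|\le e^{L/4}$ and the value, gradient and Laplacian of $\hat g-g_T$ at $p$ all have norm at most $e^{-8L}$.

**Proposition 3.3.** *Given a frame $T$, one can compute a polynomial $\hat g_T$ of degree at most $m$ from $e^{O(Lm)}$ samples and operations such that $\hat g_T$ is accurate at an independent point $p\sim\nu$ with probability at least $1-e^{-80L^3}$.*

Diakonikolas et al. (2024) obtain gradients of a smoothed target from label queries. At our scale $\delta$, random samples are enough.

## 4 Deep Points and Thin Directions

A constraint of a region may pass close to a point for two reasons. Either the whole region is thin in that direction, or the point happens to lie near the boundary. We need points at which the second reason never applies. Moving every point of the region a fraction $\lambda$ towards the centroid would achieve this, but that map has Jacobian $(1-\lambda)^n$, which is far too small. The following lemma has no such loss in the dimension.

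**Lemma 4.1.** *Let $R=\{z:s_l(z)\ge0\text{ for all }l\in J\}$, where $|J|\le e^L$ and each $s_l$ is affine with a unit gradient $a_l$. Suppose that $\gamma(R)\ge e^{-L}$, and let $c$ be the centroid of $R$. Then the set of deep points*

$$
\mathcal D=\big\{z:\ s_l(z)\ge\lambda s_l(c)-\delta\ \text{ and }\ |\langle a_l,z\rangle|\le5\sqrt L\ \text{ for all }l\in J\big\}
$$

*has measure $\gamma(\mathcal D)\ge e^{-15L^2}$.*

The proof shows that a typical point of $R$ can be made deep by a move within the span of $O(L)$ normals. It uses the disjointness of outer normal cones, as does the bound of Nazarov (2003) on Gaussian surface area.

Next, we examine the smoothed function near deep points. This gives the dichotomy on which the algorithm rests.

**Theorem 4.2.** *Let $T$ be a frame and let $R=T^{-1}R_i$ satisfy $\gamma(R)\ge e^{-L}$. Write $\varphi_i=\ell_i\circ T$. Then at least one of the following holds.*

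*(a) There is a set $E$ with $\nu(E)\ge e^{-33L^2}$ such that every $p\in E$ satisfies*

$$
|g_T(p)-\varphi_i(p)|\le\eta,\qquad|\nabla g_T(p)-\nabla\varphi_i|\le2\eta,\qquad\delta\,\Delta g_T(p)\le2n\eta. \tag{4}
$$

*(b) There are sets $E^+,E^-$ with $\nu(E^\pm)\ge e^{-33L^2}$ and the following property. If $p^\pm\in E^\pm$ and $y$ is within $2e^{-8L}$ of $\nabla g_T(p^+)-\nabla g_T(p^-)$, then $y\ne0$ and $y/|y|$ is thin for $R$.*

In case (a), the piece is read off from a tangent plane. In the original coordinates, this gives the candidate

$$
\hat\ell_{T,p}(x)=\hat g_T(p)+\langle\nabla\hat g_T(p),\,T^{-1}(x)-p\rangle .
$$

We *accept* the candidate if $\delta\,\Delta\hat g_T(p)\le3n\eta$. This test removes tangent planes that mix different pieces.

**Lemma 4.3.** *Suppose that $\hat g_T$ is accurate at $p$.*

1. *If (4) holds, then $\hat\ell_{T,p}$ is accepted and $\|\hat\ell_{T,p}-\ell_i\|\le e^{-2L}$.*
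2. *If $\hat\ell_{T,p}$ is accepted, then $\|\hat\ell_{T,p}-\ell_j\|\le e^{-2L}$ for some $j$.*

## 5 Recovery via Adaptive Squeezing

We do not know which case of Theorem 4.2 holds, nor which points lie in the sets that it provides. The algorithm therefore draws many points and follows every direction that they suggest. This produces a tree of frames of depth $L$.

> **Algorithm 1: Adaptive squeezing**
>
> **Input:** The integer $L$ and access to samples.
>
> 1. Let $\mathcal F_0=\{\mathrm{id}\}$, $\mathcal A=\emptyset$ and $N=\lceil e^{34L^2}\rceil$.
> 2. For $j=0,\dots,L-1$ and each $T\in\mathcal F_j$:
>    - Compute $\hat g_T$ from fresh samples, and draw fresh points $p_1,\dots,p_N\sim\nu$.
>    - Add all accepted candidates $\hat\ell_{T,p_r}$ to $\mathcal A$.
>    - For each nonzero difference $y=\nabla\hat g_T(p_r)-\nabla\hat g_T(p_s)$ and each admissible $\mu$, add $T\circ S_{y/|y|,\mu}$ to $\mathcal F_{j+1}$.
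> 3. Return a maximal subset of $\mathcal A$ whose pairwise distances exceed $2e^{-2L}$.

**Theorem 5.1.** *Under Assumption 2.3, Algorithm 1 uses $\exp(O(L^{11}))$ samples and operations. With probability at least $0.95$, it returns at most $k$ affine functions, and the following hold.*

1. *Every returned function is within $e^{-2L}$ of a piece of $f$.*
2. *Every piece with $\gamma(R_i)\ge e^{-L}$ is within $3e^{-2L}$ of a returned function.*
3. *The maximum $\hat f$ of the returned functions satisfies $\|\hat f-f\|\le e^{-L/3}$.*

Theorem 1.1 follows from Theorem 5.1 and Lemma 2.2. It has two further consequences in model (1).

**Corollary 5.2.** *Within the bounds of Theorem 1.1, one can compute at most $k$ affine functions such that, with probability at least $0.9$, every piece with $\gamma(R_i)\ge\varepsilon$ is within $\varepsilon$ of one of them.*

**Corollary 5.3.** *Suppose that the regression function is convex, $1$-Lipschitz and computed by a ReLU network with $S$ neurons, of any depth and with any weights and biases. Then it can be learned to error $\varepsilon$ in time $d^{O(1)}\exp(O((S+\log(1/\varepsilon))^{11}))$.*

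**Remark 5.4.** The constants and the exponent $11$ were chosen to keep the proofs short. We make no claim that Algorithm 1 is practical.

## 6 Comparison to Existing Algorithms

The closest work is that of Ghosh et al. (2022), who study the same Gaussian design with independent sub-Gaussian noise. For fixed $k$ and well-conditioned pieces, their statistical rates are much sharper than ours. Theorem 1.1 removes the exponential search and the conditioning assumptions.

Several general methods also apply. Hermite regression, as in Klivans et al. (2008), learns any $1$-Lipschitz function with degree $O(1/\varepsilon^2)$. After the spectral step, this costs $k^{O(1/\varepsilon^2)}$. Goel et al. (2017) fit max-affine functions agnostically, under any distribution on the sphere, in time $2^{O((k/\varepsilon)^{\log k})}d^{O(1)}$. Chen et al. (2021) learn piecewise linear functions from noiseless Gaussian examples by finding one direction at a time. They do not need convexity, but their running time is exponential in both the number of pieces and $1/\varepsilon^2$.

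Positive sums of $k$ ReLUs under Gaussian inputs were learned in quasi-polynomial time by Diakonikolas and Kane (2020). Diakonikolas et al. (2026) and Zheng (2026) recently achieved polynomial time. That class is not comparable to ours. Such a sum can have $2^k$ pieces, while the maximum of three generic linear functions is not a finite sum of ReLUs.

Finally, there are obstacles to dropping either of our two structural assumptions.

**Remark 6.1.** On $\{0,1\}^d$, a DNF formula equals the maximum of zero and one affine function per term, namely one minus the number of violated literals. Hence, Theorem 1.1 for arbitrary designs would give a quasi-polynomial PAC learner for DNF formulas. The best bound we know for that problem is $2^{\tilde O(d^{1/3})}$ (Klivans and Servedio, 2004).

**Remark 6.2.** Our algorithm uses the samples only to estimate correlations $\mathbb E[Y\psi(X)]$. Without convexity, algorithms of this kind face the $d^{\Omega(k)}$ lower bound of Diakonikolas et al. (2020). Their hard networks depend on two hidden directions and have $O(k)$ linear pieces.

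## 7 Conclusion

We have shown that max-affine regression under Gaussian design can be solved properly in quasi-polynomial time, for arbitrary pieces and noise with a second moment. The Hermite degree stays polylogarithmic throughout, and all finer resolution comes from a logarithmic number of coordinate changes.

We do not obtain time polynomial in $k/\varepsilon$, and whether this is possible is the main remaining question. It would also be interesting to allow log-concave designs, or misspecification of inverse polynomial size.

## References

Chen, S., Klivans, A. R., and Meka, R. (2021). Learning deep ReLU networks is fixed-parameter tractable. *FOCS*. arXiv:2009.13512.

Diakonikolas, I., Diakonikolas, J., Wang, P., and Zarifis, N. (2026). Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.

Diakonikolas, I. and Kane, D. M. (2020). Small covers for near-zero sets of polynomials and learning latent variable models. *FOCS*.

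Diakonikolas, I., Kane, D. M., Kontonis, V., Tzamos, C., and Zarifis, N. (2024). Agnostically learning multi-index models with queries. *FOCS*.

Diakonikolas, I., Kane, D. M., Kontonis, V., and Zarifis, N. (2020). Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. *COLT*.

Dunagan, J. and Vempala, S. (2008). A simple polynomial-time rescaling algorithm for solving linear programs. *Mathematical Programming*, 114.

Ghosh, A., Pananjady, A., Guntuboyina, A., and Ramchandran, K. (2022). Max-affine regression: Parameter estimation for Gaussian designs. *IEEE Transactions on Information Theory*, 68.

Goel, S., Kanade, V., Klivans, A., and Thaler, J. (2017). Reliably learning the ReLU in polynomial time. *COLT*. arXiv:1611.10258.

Goodfellow, I., Warde-Farley, D., Mirza, M., Courville, A., and Bengio, Y. (2013). Maxout networks. *ICML*.

Kim, S. and Lee, K. (2024). Max-affine regression via first-order methods. *SIAM Journal on Mathematics of Data Science*. arXiv:2308.08070.

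Klivans, A. R., O'Donnell, R., and Servedio, R. A. (2008). Learning geometric concepts via Gaussian surface area. *FOCS*.

Klivans, A. R. and Servedio, R. A. (2004). Learning DNF in time $2^{\tilde O(n^{1/3})}$. *Journal of Computer and System Sciences*, 68.

Magnani, A. and Boyd, S. P. (2009). Convex piecewise-linear fitting. *Optimization and Engineering*, 10.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*. Springer.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*. Springer.

Zheng, Z. (2026). Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.

# Appendix

Numerical inequalities involving $L$ are asserted for $L$ larger than an absolute constant.

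## A Proofs of Sections 2 and 3

We estimate correlations by truncated means. Suppose that $\mathbb E\psi(X)^4\le B^2$. The average of $Y\psi(X)\mathbf 1\{|\psi(X)|\le K\}$ over $N_0$ samples estimates $\mathbb E[Y\psi(X)]$ with root mean square error at most

$$
B/K+K/\sqrt{N_0}. \tag{5}
$$

Indeed, since $\mathbb EY^2\le1$, the variance is at most $K^2/N_0$. By Cauchy–Schwarz, the bias is at most $(\mathbb E[\psi^2\mathbf 1\{|\psi|>K\}])^{1/2}\le B/K$.

**Proof of Lemma 2.1.** Suppose first that $\psi$ is smooth with bounded Hessian. Gaussian integration by parts gives $M=\mathbb E\nabla^2\psi(Z)$ and the formula for the trace. In particular, $M$ is positive semidefinite. Every positive semidefinite matrix $Q$ satisfies $|Qu|^2\le u^\top Qu\cdot\operatorname{tr}Q$. Applying (2) to $\partial_u\psi$ and then Cauchy–Schwarz, we get

$$
\mathbb E|\partial_u\psi-\mathbb E\partial_u\psi|\le2\,\mathbb E|\nabla^2\psi\,u|\le2\sqrt{u^\top Mu\cdot\operatorname{tr}M}.
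$$

In general, apply this to $x\mapsto\mathbb E\psi(x+sZ)$ and let $s\to0$. These functions converge uniformly to $\psi$, and their gradients converge boundedly almost everywhere. ∎

**Proof of Lemma 2.2.** If $d\le k+1$, take $W=\mathbb R^d$. Otherwise, let

$$
\bar w=\mathbb E[YX]=\mathbb E\nabla f(X),\qquad M=\mathbb E[Y(XX^\top-I)].
$$

The matrix $M$ vanishes on the orthogonal complement of the slopes, so it has rank at most $k$. By Lemma 2.1, $\operatorname{tr}M\le\sqrt d$.

Put $\zeta=(\xi^2/(7d^2))^2$. By (5) and Markov's inequality, $(d/\xi)^{O(1)}$ samples give estimates of $\bar w$ and $M$ with Euclidean and Frobenius errors at most $\zeta$, with probability at least $0.95$. Let $W$ be spanned by the first estimate and the top $k$ eigenvectors of the second. By Weyl's inequality, every unit vector $u\perp W$ satisfies $u^\top Mu\le2\zeta$. It also satisfies $|\langle u,\bar w\rangle|\le\zeta$. Since $|\partial_uf-\mathbb E\partial_uf|\le2$, Lemma 2.1 gives

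$$
\mathbb E(\partial_uf)^2\le\zeta^2+4\sqrt{2\zeta\sqrt d}.
$$

Summing over an orthonormal basis of $W^\perp$ yields $\mathbb E|P_{W^\perp}\nabla f|^2\le7d^2\sqrt\zeta=\xi^2$.

Let $F=\mathbb E[Y\mid P_WX=\cdot\,]$. The Poincaré inequality on each translate of $W^\perp$ shows that $\|f-F\circ P_W\|\le\xi$. By Fubini's theorem, there is $z_0\in W^\perp$ such that $f_0=f(\cdot+z_0)$ is within $\xi$ of $F$ on $W$. The second claim follows from the triangle inequality. ∎

**Proof of Lemma 3.2.** Write $s=\langle u,z\rangle$. The density of $S_{u,\mu}(Z)$ with respect to $\gamma$ is

$$
10\exp\big(-50(s-\mu)^2+s^2/2\big). \tag{6}
$$

Its maximum is $10\exp(50\mu^2/99)\le e^{5L}$. Inequalities between measures are preserved under pushforward, so a composition of at most $L$ squeezes has density at most $e^{5L^2}$. The remaining claims of part 1 hold because the linear part of a squeeze has singular values in $\{1,1/10\}$ and $|\mu|\le2\sqrt L$.

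For part 2, Jensen's inequality gives $e^{|c|^2}\le\mathbb E_Re^{\langle c,Z\rangle}\le e^{|c|^2/2}/\gamma(R)$. Hence

$$
|c|\le\sqrt{2L}\qquad\text{whenever }\gamma(R)\ge e^{-L}. \tag{7}
$$

Choose an admissible $\mu$ within $1/20$ of $\langle u,c\rangle$. By Markov's inequality, at least half of the mass of $R$ has $|s-\mu|\le1/10$. There the density (6) is at least $10e^{-1/2}>6$. ∎

**Proof of Proposition 3.3.** Let $\varphi=f\circ T$, and let $\omega\le e^{5L^2}$ be the explicitly known density of $T(Z)$ with respect to $\gamma$. Since $\|f\|\le2$, we have $\|\varphi\|^2\le4e^{5L^2}$. The Hermite coefficients of $\varphi$ are

$$
\varphi_\beta=\mathbb E[f(X)\psi^\beta(X)],\qquad\psi^\beta(x)=H_\beta(T^{-1}(x))\,\omega(x).
$$

For $|\beta|\le m$, we have $\mathbb E(\psi^\beta)^2\le e^{5L^2}$, and $\mathbb E(\psi^\beta)^4\le e^{15L^2}9^m$ by (3). Replacing $f(X)$ by $Y$ changes the expectation by at most $e^{-2Lm}e^{5L^2/2}$. Thus (5), with $K=e^{2Lm}$ and $N_0=\lceil e^{8Lm}\rceil$, gives estimates $\hat\varphi_\beta$ with root mean square error at most $e^{-Lm}$. There are at most $(n+1)^m\le e^{Lm}$ such indices. Set $\hat\varphi_\beta=0$ for $|\beta|>m$, and define

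$$
\hat g_T(p)=\sum_{|\beta|\le m}\rho^{|\beta|}\hat\varphi_\beta H_\beta(p/\rho).
$$

By (3), the error $\chi=\hat g_T-g_T$ satisfies $\chi(\rho z)=\sum_\beta\rho^{|\beta|}(\hat\varphi_\beta-\varphi_\beta)H_\beta(z)$. In the mean squares of the gradient and of the Hessian in $z$, the squared coefficient of $H_\beta$ has weight $|\beta|$ and $|\beta|(|\beta|-1)$, respectively. Also, $(\Delta\chi)^2\le n|\nabla^2\chi|_F^2$. Averaging over the samples and over $p\sim\nu$, we obtain

$$
\begin{aligned}
\mathbb E\big[\chi^2+|\nabla\chi|^2+(\Delta\chi)^2\big]
&\le4n\sum_\beta(1+|\beta|)^2\rho^{2|\beta|}\,\mathbb E(\hat\varphi_\beta-\varphi_\beta)^2\\
&\le4n(1+m)^2\big(e^{-Lm}+e^{-\delta^2m}\|\varphi\|^2\big)\le e^{-90L^3}.
\end{aligned}
$$

Here we used that $\rho^{2j}\le e^{-\delta^2j}$ and that $(1+j)^2e^{-\delta^2j}$ decreases for $j\ge m$. By Markov's inequality, the three error bounds fail with probability at most $e^{16L-90L^3}$. Finally, $|p|>e^{L/4}$ has probability at most $\exp(-(e^{L/4}-\sqrt n)^2/2)$. The sum of these probabilities is below $e^{-80L^3}$. ∎

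## B Proofs of Section 4

We need a bound on translations. By Cauchy–Schwarz,

$$
\gamma(E)=\int_{E+v}e^{\langle z,v\rangle-|v|^2/2}\,d\gamma(z)\le\gamma(E+v)^{1/2}e^{|v|^2/2}.
$$

Therefore,

$$
\gamma(E+v)\ge\gamma(E)^2/e\qquad\text{for }|v|\le1. \tag{8}
$$

**Proof of Lemma 4.1.** Consider the shrunken polyhedron

$$
P=(1-\lambda)R+\lambda c=\{z:s_l(z)\ge\lambda s_l(c)\text{ for all }l\in J\}.
$$

Let $\Pi$ be the nearest-point map onto $P$, and let $u(x)=\Pi(x)-x$. Let $U(x)$ be the span of the normals of those constraints of $P$ that are tight at $\Pi(x)$, and let $r(x)=\dim U(x)$. The optimality conditions for $\Pi$ give $u(x)\in U(x)$.

*Step 1: A change of variables.* Let $\Phi(x)=2x-\Pi(x)$. Since $\Pi(\Phi(x))=\Pi(x)$, we have $x=\frac12(\Phi(x)+\Pi(\Phi(x)))$, so $\Phi$ is injective. Partition $\mathbb R^n$ according to the set of tight constraints. On each part, $\Pi$ is the orthogonal projection onto an affine subspace of codimension $r$. Hence $\Phi$ is affine there, with determinant $2^r$. The images of the parts are disjoint and have total Gaussian measure at most one. As $\Phi(x)=x-u(x)$, this means that

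$$
\int2^{r(x)}\exp\big(\langle x,u(x)\rangle-|u(x)|^2/2\big)\,d\gamma(x)\le1. \tag{9}
$$

*Step 2: Typical points move little.* Let $G$ be the set of $x$ such that $|P_Ux|\le4\sqrt{L\dim U}$ for every subspace $U$ spanned by normals. There are at most $e^{Lr}$ such subspaces of dimension $r$, and $\Pr[\chi_r^2>16Lr]\le2^{r/2}e^{-4Lr}$. Summing over $r\ge1$ gives $\gamma(G^c)\le e^{-2L}$.

Let $x\in R\cap G$, and write $u=u(x)$ and $r=r(x)$. The point $x+\lambda(c-x)$ lies in $P$. The variational inequality for $\Pi$ therefore gives $\langle u,\lambda(c-x)-u\rangle\ge0$. Together with (7), we get

$$
|u|^2\le\lambda\langle u,c-x\rangle\le\lambda|u|\big(\sqrt{2L}+4\sqrt{Lr}\big).
$$

Since $u=0$ when $r=0$, it follows that $|u|\le6\lambda\sqrt{Lr}$. Consequently,

$$
\langle x,u\rangle-|u|^2/2\ge-24\lambda Lr-18\lambda^2Lr\ge-r/4 .
$$

*Step 3: Few normals are involved.* On $R\cap G$, the integrand of (9) is at least $(2e^{-1/4})^r\ge e^{0.4r}$. Hence the points of $R\cap G$ with $r\ge5L$ have measure at most $e^{-2L}$. The set

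$$
E=\{x\in R\cap G:r(x)<5L\}
$$

thus has measure at least $e^{-L}-2e^{-2L}\ge e^{-2L}$. On $E$, we have $|u(x)|\le6\sqrt5/100<1$.

*Step 4: A single translation.* The normals span at most $e^{5L^2}$ subspaces of dimension below $5L$. The unit ball of each has a $\delta$-net of size at most $(3/\delta)^{5L}\le e^{L^2}$. So there are a vector $v$ with $|v|\le1$ and a set $E'\subseteq E$ with $\gamma(E')\ge e^{-7L^2}$ on which $|u(x)-v|\le\delta$.

For $x\in E'$, the point $x+v$ is within $\delta$ of $P$, and $|\langle a_l,x+v\rangle|\le4\sqrt L+1$ for all $l$. Thus $E'+v\subseteq\mathcal D$, and (8) completes the proof. ∎

**Proof of Theorem 4.2.** Write $\varphi_l=\ell_l\circ T$. Since $R$ is nonempty, a piece with the same slope as $\varphi_i$ is nowhere larger than $\varphi_i$, and we may ignore it. For every other piece, write

$$
\varphi_i-\varphi_l=\kappa_ls_l,
$$

where $s_l$ has unit gradient $a_l$ and $0<\kappa_l\le2$. Then $R=\{z:s_l(z)\ge0\text{ for all }l\}$. Let $c$ be its centroid, and put

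$$
h=f\circ T-\varphi_i=\max\big\{0,\max_l(-\kappa_ls_l)\big\},\qquad\bar h(p)=\mathbb Eh(p+\delta Z)=g_T(p)-\varphi_i(p).
$$

Both functions are convex, and $\bar h\ge h\ge0$ by Jensen's inequality. Almost everywhere, $\nabla h$ is either zero or equal to $-\kappa_la_l$ for an index with $s_l<0$.

*Step 1: Choosing a scale.* Let $\mathcal D$ be the set from Lemma 4.1. For $z\in\mathcal D$ and $q\ge1$, define

$$
D_q(z)=\max\big(\{\eta\}\cup\{\kappa_l:s_l(z)\le qt\}\big).
$$

If $D_1(z)=\eta$, we say that $z$ has type $0$, and we set $q=0$, $D=\eta$ and $a=0$.

Otherwise, since $2^{8L}\eta>2$, there is $q\in\{1,\dots,8L\}$ with $D_{q+1}(z)\le2D_q(z)$. Take the least such $q$, and the least $j$ with $s_j(z)\le qt$ and $\kappa_j=D_q(z)$. We say that $z$ has type $(q,j)$, and we set $D=\kappa_j$ and $a=a_j$.

There are at most $8Lk+1$ types. Hence the points of some type form a set $\mathcal D'$ with $\gamma(\mathcal D')\ge e^{-16L^2}$. The quantities $q$, $D$ and $a$ are constant on $\mathcal D'$, and $D\ge\eta$.

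*Step 2: Near and far constraints.* Fix $z\in\mathcal D'$. Call $l$ *near* if $s_l(z)\le(q+1)t$, and *far* otherwise. A near index has $\kappa_l\le2D$, and even $\kappa_l\le\eta$ in type $0$. Since $z$ is deep, it also satisfies

$$
s_l(c)\le\frac{(q+1)t+\delta}{\lambda}\le900L^2t.
$$

As $s_l$ is nonnegative on $R$ and has mean $s_l(c)$ there, every near index satisfies

$$
\mathbb E_R|\langle a_l,Z-c\rangle|\le2s_l(c)\le1800L^2t. \tag{10}
$$

Let $\sigma_0=(q+\frac12)t\le9Lt$. For $|\sigma|\le\sigma_0$, put $p_\sigma=\rho(z+\sigma a)$. Since $(1-\rho)(5\sqrt L+1)\le\delta$, we have

$$
|s_l(p_\sigma)-s_l(z)-\sigma\langle a_l,a\rangle|\le\delta\qquad\text{for all }l. \tag{11}
$$

A far index therefore has $s_l(p_\sigma)\ge t/3$. Because $t^2/(18\delta^2)\ge500L$, Gaussian tail bounds give

$$
\Pr[s_l(p_\sigma+\delta Z)<0\text{ for some far }l]\le e^{-400L},\qquad\sum_{l\text{ far}}\mathbb E\big(-s_l(p_\sigma+\delta Z)\big)_+\le\delta e^{-400L}. \tag{12}
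$$

By deepness and (11), all indices satisfy $s_l(p_0)\ge-2\delta$. Moreover, $\mathbb E\max_l(-\langle a_l,Z\rangle)_+\le\sqrt{2\log k}\le\sqrt L$. Hence

$$
\bar h(p_0)\le2D\delta(2+\sqrt L)+2\delta e^{-400L}\le5D\delta\sqrt L=Dt/20. \tag{13}
$$

*Step 3: Type $0$ gives (a).* Let $E=\rho\mathcal D'$, so that $\nu(E)=\gamma(\mathcal D')$. For $p\in E$, (13) gives $0\le\bar h(p)\le\eta$. By (12), we have $|\nabla h(p+\delta Z)|\le\eta$ except with probability $e^{-400L}$, and this norm is always at most $2$. So $\mathbb E|\nabla h(p+\delta Z)|^2\le4\eta^2$. It follows that $|\nabla\bar h(p)|\le2\eta$ and

$$
\delta\,\Delta g_T(p)=\mathbb E\langle Z,\nabla h(p+\delta Z)\rangle\le2\sqrt n\,\eta .
$$

This proves (4).

*Step 4: Type $(q,j)$ gives (b).* Let $E^\pm=\rho(\mathcal D'\pm\sigma_0a)$. By (8), $\nu(E^\pm)\ge e^{-33L^2}$.

For $z\in\mathcal D'$, consider the nonnegative convex function $\Psi(\sigma)=\bar h(p_\sigma)$. By (11), $s_j(p_{-\sigma_0})\le-t/3$. Thus $\Psi(-\sigma_0)\ge h(p_{-\sigma_0})\ge Dt/3$. On the other hand, $\Psi(0)\le Dt/20$ by (13). Convexity gives

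$$
\Psi'(-\sigma_0)\le-\frac{Dt}{4\sigma_0},\qquad\Psi'(\sigma_0)\ge-\frac{Dt}{20\sigma_0}.
$$

These bounds do not depend on $z$, and $\Psi'(\sigma)=\rho\langle a,\nabla\bar h(p_\sigma)\rangle$. So for any $p^\pm\in E^\pm$, even if they come from different points of $\mathcal D'$,

$$
\langle a,\nabla g_T(p^+)-\nabla g_T(p^-)\rangle=\langle a,\nabla\bar h(p^+)-\nabla\bar h(p^-)\rangle\ge\frac{Dt}{5\sigma_0}\ge\frac D{45L}.
$$

Let $y$ be as in (b). Since $D\ge e^{-5L}$, we obtain $|y|\ge D/(50L)$.

By (12), each of the vectors $\nabla\bar h(p^\pm)=\mathbb E\nabla h(p^\pm+\delta Z)$ is within $2e^{-400L}$ of a convex combination of zero and vectors $-\kappa_la_l$ with $l$ near. Therefore,

$$
y=\sum_l\alpha_la_l+y',\qquad\sum_l|\alpha_l|\le4D,\qquad|y'|\le3e^{-8L},
$$

where every index in the sum satisfies (10). The remainder obeys

$$
\mathbb E_R\langle y',Z-c\rangle^2\le\mathbb E_R\langle y',Z\rangle^2\le e^L|y'|^2.
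$$

Combining these estimates gives

$$
\frac{\mathbb E_R|\langle y,Z-c\rangle|}{|y|}\le\frac{50L}D\big(7200DL^2t+3e^{-7.5L}\big)\le0.0036+150Le^{-2.5L}\le\frac1{40}.
$$

Thus $y/|y|$ is thin for $R$. ∎

**Proof of Lemma 4.3.** We first record how errors transfer to the original coordinates. Suppose that, for $\varphi_j=\ell_j\circ T$,

$$
|\hat g_T(p)-\varphi_j(p)|\le100n^3\eta,\qquad|\nabla\hat g_T(p)-\nabla\varphi_j|\le100n^3\eta. \tag{14}
$$

By Lemma 3.2, the slope of $\hat\ell_{T,p}-\ell_j$ has norm at most $10^L\cdot100n^3\eta$. Its value at $T(p)$ is at most $100n^3\eta$ in absolute value, and $|T(p)|\le2e^{L/4}$. Hence

$$
\|\hat\ell_{T,p}-\ell_j\|\le100n^3\eta\big(1+10^L(1+2e^{L/4})\big)\le e^{-2L}.
$$

For part 1, accuracy and (4) imply both acceptance and (14) with $j=i$.

For part 2, acceptance and accuracy give $\delta\,\Delta g_T(p)\le4n\eta$. Apply Lemma 2.1 to $\psi(z)=f(T(p+\delta z))/\delta$. For this function, $M=\delta\nabla^2g_T(p)$ and $\mathbb E\nabla\psi(Z)=\nabla g_T(p)$. Summing over the coordinate directions yields

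$$
\mathbb E|\nabla\psi(Z)-\nabla g_T(p)|\le2n\operatorname{tr}M\le8n^2\eta .
$$

The function $\chi(z)=\delta\psi(z)-g_T(p)-\delta\langle\nabla g_T(p),z\rangle$ has mean zero. So (2) gives $\mathbb E|\chi(Z)|\le8n^2\eta$.

Apply Markov's inequality three times, each with failure probability at most $1/4$. We find a point $z$ at which $\psi$ is differentiable and

$$
|z|\le2\sqrt n,\qquad|\nabla\psi(z)-\nabla g_T(p)|\le32n^2\eta,\qquad|\chi(z)|\le32n^2\eta .
$$

Let $\varphi_j$ be active at $p+\delta z$. Then $\nabla\varphi_j=\nabla\psi(z)$, and

$$
|\varphi_j(p)-g_T(p)|=|\chi(z)-\delta\langle\nabla\varphi_j-\nabla g_T(p),z\rangle|\le96n^3\eta .
$$

Together with accuracy, this proves (14). ∎

## C Proofs of Section 5 and Theorem 1.1

**Proof of Theorem 5.1.** Each frame has at most $N^2(80\sqrt L+1)\le e^{69L^2}$ children. The algorithm therefore examines at most $e^{70L^3}$ pairs $(T,p)$. Each frame costs $e^{O(Lm)}=\exp(O(L^{11}))$ samples and operations. The final subset can be chosen greedily. This proves the complexity bound.

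Samples and points are fresh at each frame. By Proposition 3.3, with probability at least $1-e^{-L^3}$, every $\hat g_T$ is accurate at all of its points.

Call a piece *heavy* if $\gamma(R_i)\ge e^{-L}$. For each heavy piece, we follow a path in the tree, starting at the identity and maintaining

$$
\gamma(T^{-1}R_i)\ge3^je^{-L}\qquad\text{at depth }j.
$$

At the current frame, Theorem 4.2 provides one or two sets, which depend only on $T$ and $i$. The $N$ fresh points miss one of these sets with probability at most $2\exp(-e^{L^2})$. Suppose that they hit each set, and that accuracy holds.

- In case (a), Lemma 4.3 shows that $\mathcal A$ receives a function within $e^{-2L}$ of $\ell_i$, and the path ends.
- In case (b), one of the directions tried by the algorithm is thin for $T^{-1}R_i$. By Lemma 3.2, some child of $T$ satisfies the displayed bound at depth $j+1$, and the path moves to that child.

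Since $3^Le^{-L}>1$, case (a) occurs at a depth below $L$. The total failure probability is at most $e^{-L^3}+2kL\exp(-e^{L^2})<0.05$.

Suppose that no failure occurs. By Lemma 4.3, every element of $\mathcal A$ is within $e^{-2L}$ of a piece, which proves part 1. Two returned functions cannot both be that close to the same piece, so at most $k$ are returned. Maximality of the returned subset gives part 2.

For part 3, let $f_1$ be the maximum of the heavy pieces. At least one piece is heavy, since $ke^{-L}<1$. The function $\psi=f-f_1$ is $2$-Lipschitz and vanishes outside a set of measure at most $ke^{-L}\le1/2$. Its gradient is zero almost everywhere on $\{\psi=0\}$, so (2) gives $\operatorname{Var}\psi\le4ke^{-L}$. By Cauchy–Schwarz, $(\mathbb E\psi)^2\le\|\psi\|^2/2$. Hence $\|\psi\|^2\le8ke^{-L}$.

Pointwise, $\hat f-f$ is at most the sum of the absolute errors in part 1. Likewise, $f_1-\hat f$ is at most the sum of the absolute errors in part 2. We conclude that

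$$
\|\hat f-f\|\le4ke^{-2L}+\sqrt{8ke^{-L}}\le e^{-L/3}.
$$

This proves part 3. ∎

**Proof of Theorem 1.1.** Let $L$ be the larger of the required absolute constant and $\lceil100\log((k+1)/\varepsilon)\rceil$. Apply Lemma 2.2 with $\xi=e^{-2Lm}$. Then fresh samples $(P_WX,Y)$ satisfy Assumption 2.3 with the function $f_0$. Run Algorithm 1 on them, and compose the resulting maximum with $P_W$. With probability at least $0.9$, the error is at most $e^{-L/3}+2\xi\le\varepsilon$. The total cost is $(d/\xi)^{O(1)}+d^{O(1)}\exp(O(L^{11}))$, which is of the stated order. ∎

**Proof of Corollary 5.2.** We first claim that every nonzero affine function $\psi$ satisfies

$$
\gamma\{|\psi|\le s\|\psi\|\}\le2s\qquad\text{for all }s>0.
$$

We may assume that $\|\psi\|=1$ and $s\le1/2$, and that $\psi$ is not constant. If its slope has norm at least $1/2$, then the density of $\psi(Z)$ is below one. Otherwise, its mean is at distance more than $1/3$ from $[-s,s]$. At distance $r$ from the mean, any Gaussian density is at most $1/(r\sqrt{2\pi e})$. So the density is again below one on $[-s,s]$, which proves the claim.

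Apply Theorem 1.1 with error $\varepsilon'=\varepsilon^{5/2}/(6k^{3/2})$. If $\gamma(R_i)\ge\varepsilon$, then $R_i$ meets the region of some piece $\hat\ell$ of $\hat f$ in a set of measure at least $\theta=\varepsilon/k$. On this set, $\hat f-f=\hat\ell-\ell_i$. The claim with $s=\theta/4$ gives

$$
\varepsilon'^2\ge\frac\theta2\Big(\frac\theta4\Big)^2\|\hat\ell-\ell_i\|^2 .
$$

Hence $\|\hat\ell-\ell_i\|\le6\varepsilon'\theta^{-3/2}=\varepsilon$. ∎

**Proof of Corollary 5.3.** The network has at most $2^S$ activation patterns and is affine on each of them. A convex piecewise affine function is the maximum of the affine functions that agree with it on open sets. The slopes of these functions are bounded by the Lipschitz constant. Thus Theorem 1.1 applies with $k=2^S$. ∎
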